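# The price of feasibility in second-order projection dynamics and inertial projection algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hai and Hai proved that an overdamped second-order projection system never leaves the feasible set. Their condition does not involve the step size, so with a long step it is compatible with accelerated tunings. We ask whether this yields acceleration on $L$-smooth strongly convex problems with condition number $\kappa$. It does if the objective is quadratic or the feasible set is affine. In general it does not: every time-invariant method that averages projected gradient steps, whatever its step size and memory, has worst-case rate at least $1-C/\kappa$. If extrapolation is allowed, the best rate with step size $K/L$, $1\le K\le\kappa$, is $1-\Theta(1/\sqrt{K\kappa})$. The two-step scheme of Hai and Hai attains both orders. In continuous time we construct an explicit periodic orbit in $\mathbb R^4$.

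## 1. Introduction

### 1.1. Variational inequality and feasibility

Fix $0<\mu\le L$ and put $\kappa=L/\mu$. A *problem* consists of a nonempty closed convex set $\Omega\subseteq\mathbb R^d$ and a $\mu$-strongly convex function $f:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient. The dimension $d$ is arbitrary. The solution is the unique $x_\star\in\Omega$ with
$$\langle\nabla f(x_\star),a-x_\star\rangle\ge0\qquad\forall a\in\Omega .$$

Hai and Hai [11] introduced a second-order system and an inertial algorithm for paramonotone variational inequalities. To handle non-Lipschitz operators, they normalize the operator and let the coefficients decay. With constant coefficients and no normalization, their system is
$$x''+\alpha_1x'=\delta\big[P_\Omega\big(x+\lambda x'-\alpha_0\nabla f(x+\lambda x')\big)-x\big].\tag{1.1}$$
Writing $Tx\triangleq P_\Omega(x-\beta_0\nabla f(x))$, their algorithm is
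$$\begin{cases}x_n=z_n+\eta(z_n-z_{n-1}),\qquad y_n=Tx_n,\\ z_{n+1}=z_n+(1-\beta_1)(z_n-z_{n-1})+\xi(y_n-z_n).\end{cases}\tag{1.2}$$

They show that suitably initialized trajectories of (1.1) stay in $\Omega$ when $4\delta<\alpha_1^2$. This condition leaves $\alpha_0$ free. Where the projection is inactive and $\lambda=0$, the system reads $x''+\alpha_1x'+\delta\alpha_0\nabla f(x)=0$. Hence every heavy ball equation has a feasible version, with $\delta$ small and $\alpha_0$ large. Likewise, (1.2) contains a feasible version of Nesterov's method (Section 5). This suggests the following question.

*Is feasibility free? That is, can inertia that only averages projected gradient steps achieve an accelerated rate?*

We answer it for arbitrary memory. A *stationary method* consists of a step size $\beta_0>0$ and an absolutely summable real sequence $(h_k)_{k\ge1}$ with sum $1$. From a bounded *history* $(y_n)_{n<0}\subset\Omega$, which plays the role of the starting points, it generates
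$$x_n=\sum_{k\ge1}h_ky_{n-k},\qquad y_n=Tx_n\qquad(n\ge0).\tag{1.3}$$
The method is *feasible* if $x_n\in\Omega$ for all problems, histories and $n$. Its *rate* $\rho$ is the supremum of $\limsup_n\|x_n-x_\star\|^{1/n}$ over all problems and histories.

**Theorem 1.1.** *Let $K\triangleq\min\{\beta_0L,\kappa\}$. There is an absolute constant $C$ for which the following conclusions hold.*

1. *Every stationary method satisfies $1-\rho\le C/\sqrt{K\kappa}$.*
2. *Every feasible stationary method satisfies $1-\rho\le C/\kappa$.*
3. *For each $\beta_0\in[1/L,1/\mu]$, some method of the form (1.2) has $1-\rho\ge1/(6\sqrt{K\kappa})$, and some feasible method of that form has $1-\rho\ge1/(4\kappa)$.*

Thus feasibility costs the whole acceleration. As the step grows from $1/L$ to $1/\mu$, the optimal complexity without feasibility also deteriorates from $\sqrt\kappa$ to $\kappa$.

### 1.2. Related works

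For $\lambda=0$, system (1.1) goes back to Antipin [1] and Attouch and Alvarez [2]. Boţ and Csetnek [5] proved its convergence when $\alpha_1^2/\delta>1+\alpha_0L$. Theorem 3.1 shows that the linear dependence on $\alpha_0L$ cannot be removed.

Goujaud, Taylor and Dieuleveut [10] proved that the heavy ball method is either slow on a quadratic or cycles on another problem. Our lower bound takes the same form. Their result has since been extended to dimension one [9], sharpened [12], and developed for other discretizations [16]. Cycles of a momentum Frank–Wolfe method appear in [19]. The obstructions in [9, 10, 12, 16] are unconstrained, so they cannot give Theorem 1.1: our feasible class contains a method that equals Nesterov's when $\Omega=\mathbb R^d$.

For arbitrary memory, the bound $1-\rho\le2/(\sqrt\kappa+1)$ follows from quadratics. Step 2 of Theorem 4.5 adapts its function-theoretic proof, for which see [18]. Lessard and Seiler [14] excluded acceleration on the larger class of sector-bounded gradients.

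The multipliers used below are those of O'Shea, Zames and Falb, in the discrete form of [17]. The separation argument in Lemma 4.2 follows the lossless S-procedure [15] and the exactness result [13] for one nonlinearity. The new ingredient is Proposition 4.4, which derives a growth bound from a pair of multipliers through the fluctuation theory of random walks.

Both structural features of (1.3) are needed. Auslender and Teboulle [3] obtain feasible acceleration by taking the projected step from a point other than the one where the gradient is evaluated. Bok and Altschuler [4] obtain complexity $O(\kappa^{0.787})$ for the projected gradient method with time-varying steps.

### 1.3. Organization of the paper

Section 2 contains the tools. Section 3 treats continuous time, and Section 4 proves Theorem 1.1. Section 5 examines the feasible version of Nesterov's method.

## 2. Preliminaries

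Let $\mathbb T$ be the unit circle, and let $\int_{\mathbb T}$ denote the mean value over it. Logarithms and powers are principal branches.

### 2.1. Projections and gradients

The next lemma builds a problem around a prescribed orbit. Squared distances to convex hulls are used similarly in [10].

**Lemma 2.1.** *Let $m\ge0$ and $\ell>0$ satisfy $1+m\ge\beta_0\mu$ and $1+m+\ell=\beta_0L$. Let $(x_t,y_t,p_t)$ be a bounded family of triples in $\mathbb R^d$, and put $v_t=x_t-p_t/\ell$. Suppose that*
$$\langle-p_t-mx_t-y_t,\;y_t-y_s\rangle\ge0,\qquad\langle p_t,v_t-v_s\rangle\ge0\qquad\forall s,t.\tag{2.1}$$
*Then there is a problem with compact $\Omega$ such that $Tx_t=y_t$ for all $t$.*

*Proof.* Let $\Omega$ and $\Gamma$ be the closed convex hulls of $\{y_t\}$ and $\{v_t\}$. Define
$$\beta_0f(x)=\frac{1+m}2\|x\|^2+\frac\ell2\operatorname{dist}(x,\Gamma)^2 .$$
Then $f$ is $\mu$-strongly convex and $\nabla f$ is $L$-Lipschitz. The second inequality in (2.1) says that $P_\Gamma x_t=v_t$, so $x_t-\beta_0\nabla f(x_t)=-mx_t-p_t$. The first says that this point projects to $y_t$. ∎

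### 2.2. Multipliers

**Definition 2.2.** A *multiplier* is a function on $\mathbb T$ of the form
$$M(\zeta)=c_\infty+\sum_{\tau\in\mathbb Z\setminus\{0\}}c_\tau(1-\zeta^\tau),\tag{2.2}$$
where the coefficients are nonnegative, summable and not all zero.

A multiplier is continuous and has positive real part outside a finite set. Sums and positive multiples of multipliers are multipliers.

**Lemma 2.3** (Spitzer–Baxter identity, [8, XVIII.3]). *Let $(S_n)$ be a random walk on $\mathbb Z$ started at $0$, and let $N=\inf\{n:S_n>0\}$. For $0\le t<1$ and $0\le r\le1$,*
$$1-\mathbb E\big[t^Nr^{S_N};N<\infty\big]=\exp\Big(-\sum_{n\ge1}\frac{t^n}n\,\mathbb E\big[r^{S_n};S_n>0\big]\Big).$$

For $0\le r<1$ put
$$k_r(\zeta)\triangleq\frac{\bar\zeta}{(1-r\bar\zeta)^2}=\sum_{j\ge1}jr^{j-1}\bar\zeta^{\,j}.$$
If $\phi$ is analytic near the closed unit disc, then $\int_{\mathbb T}\phi\, k_r=\phi'(r)$. Moreover, $(1-r^2)|k_r|$ is the Poisson kernel at $r$.

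**Lemma 2.4.** *For every multiplier $M$ and every $r\in[0,1)$, the integral $\int_{\mathbb T}k_r\log M$ is real and lies in $[-1/(1-r),0]$.*

*Proof.* We can write $M=c(1-t\,\mathbb E\zeta^{S_1})$, where $c>0$, $t\in[0,1]$, and $(S_n)$ is a random walk with nonzero steps.

Suppose first that $t<1$. Then $\log M=\log c-\sum_n\frac{t^n}n\mathbb E\zeta^{S_n}$, and only positive powers of $\zeta$ contribute to the integral. With $g(r)=\mathbb E[t^Nr^{S_N};N<\infty]$, Lemma 2.3 gives
$$\int_{\mathbb T}k_r\log M=\frac{d}{dr}\log(1-g(r))=-\frac{g'(r)}{1-g(r)} .$$
The function $g$ is convex and nondecreasing, and $g(1)<1$. Hence $0\le g'(r)\le(1-g(r))/(1-r)$, as required.

For $t=1$, let $t\uparrow1$ and use dominated convergence. This is justified because, for any step $\tau$ of positive probability,
$$t\,\mathbb P(S_1=\tau)(1-\operatorname{Re}\zeta^\tau)\le|1-t\,\mathbb E\zeta^{S_1}|\le2,$$
and $\log(1-\operatorname{Re}\zeta^\tau)$ is integrable. ∎

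### 2.3. Difference equations

The *transfer function* of (1.3) is $H(\zeta)\triangleq\sum_{k\ge1}h_k\zeta^k$. It satisfies $H(0)=0$ and $H(1)=1$. Scheme (1.2) is the stationary method with
$$H(\zeta)=\frac{\xi\zeta(1+\eta-\eta\zeta)}{1-(2-\beta_1-\xi)\zeta+(1-\beta_1)\zeta^2},$$
provided the denominator has no zero in the closed unit disc. The history determines $z_{-1},z_0$ through the bounded solution of the recursion for $z$.

We need a discrete version of the factorization behind the feasibility lemma of [11].

**Proposition 2.5** (Equivalent form). *Let $\gamma,\gamma'\in(0,1]$, $\xi=\gamma\gamma'$ and $1-\beta_1=(1-\gamma)(1-\gamma')$. Then the second line of (1.2) is equivalent to*
$$u_{n+1}=(1-\gamma)u_n+\gamma y_n,\qquad z_{n+1}=(1-\gamma')z_n+\gamma'u_{n+1}.\tag{2.3}$$
*For every history, $u_n,z_n\in\Omega$. The method is feasible if $0\le\gamma'(1+\eta)\le1$.*

*Proof.* Substituting $u_n=z_{n-1}+(z_n-z_{n-1})/\gamma'$ gives the equivalence. By (2.3), $u_n$ and $z_n$ are averages of earlier points $y_k$. Finally, $x_n=z_{n-1}+\gamma'(1+\eta)(u_n-z_{n-1})$. ∎

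**Lemma 2.6.** *Consider a stationary method.*

1. *It is feasible if and only if $h_k\ge0$ for all $k$.*
2. *Let $R>1$, and suppose that $\limsup_n\|x_n-x_\star\|^{1/n}\le1/R$ for every history whenever $d=1$ and $f$ is quadratic. Let $a,b\in[\beta_0\mu-1,\beta_0L-1]$. Then on $\{|\zeta|<R\}$ the function $H$ is analytic, $1+aH$ has no zero, and $(1+bH)/(1+aH)$ omits $(-\infty,0]$.*

*Proof.* Use the scalar history with $y_{-1}=1$ and all other terms zero. Take $\Omega=[0,1]$ and $f(x)=\frac\mu2(x+c)^2$, where $c$ is so large that $Tx=0$ for $|x|\le\sum|h_k|$. Then $x_\star=0$ and $x_n=h_{n+1}$. This proves the necessity in (1) and the analyticity in (2). The sufficiency in (1) follows from convexity.

Next take $\Omega=\mathbb R$ and $\beta_0f(x)=\frac{1+a}2x^2$, so that $Tx=-ax$. The function $X(\zeta)=\sum_{n\ge0}x_n\zeta^{n+1}$ is analytic for $|\zeta|<R$ and satisfies $(1+aH)X=H$. A zero of $1+aH$ would therefore be a zero of $H$, which is impossible.

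Finally, if $(1+bH)/(1+aH)=-t\le0$, then $1+\frac{b+ta}{1+t}H=0$. This has just been excluded. ∎

## 3. Convergence analysis in continuous time

Without constraints, the heavy ball with friction converges on every problem. A long projection step can keep it moving forever, even when it is overdamped.

**Theorem 3.1.** *Consider (1.1) with $\lambda=0$ and positive constants $\alpha_0,\alpha_1,\delta$ satisfying*
$$4\delta\le\alpha_1^2,\qquad1+100\,\alpha_1^2/\delta\le\alpha_0L\le\kappa .$$
*Then some problem in $\mathbb R^4$ has a nonconstant periodic trajectory contained in $\Omega$.*

*Proof.* Rescaling time preserves $\alpha_1^2/\delta$, so we may assume $\alpha_1=1/2$. Then $\delta\le1/16$ and $\ell\triangleq\alpha_0L-1\ge25/\delta$.

Identify $\mathbb R^4$ with $\mathbb C^2$ and let $E_t=\operatorname{diag}(e^{it},e^{2it})$. Put $(x_t,y_t,p_t)=(E_tx,E_ty,E_tp)$, where
$$x=\Big(1,\frac16\Big),\qquad y=\frac1\delta\Big(\delta-1+\frac i2,\ \frac{\delta-4+i}6\Big),\qquad p=\frac{10}\delta\Big(1+\frac i6,\ -\frac i2\Big).$$
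Then $x_t''+\frac12x_t'=\delta(y_t-x_t)$. We verify (2.1) with $m=0$. By rotation invariance it suffices to take $t=0$.

Let $a,b\in\mathbb C^2$ and $c_k=\bar a_kb_k$. If $c_1+2c_2$ is real, then
$$\langle a,b-E_sb\rangle=(1-\cos s)\big[c_1+2c_2+2\operatorname{Re}(c_2e^{is})\big].$$
The bracket differs from $c_1+2c_2$ by at most $2|c_2|$. This applies to the following four pairs.

| $(a,b)$ | $(c_1,c_2)$ | Bound on the bracket |
|---|---|---|
| $(p,x)$ | $\frac{10}\delta\left(1-\frac i6,\ \frac i{12}\right)$ | $\ge\frac{10}\delta\cdot\frac56$ |
| $(p,p/\ell)$ | $\frac{100}{\delta^2\ell}\left(\frac{37}{36},\ \frac14\right)$ | $\le\frac{10}\delta\cdot\frac{73}{90}$ |
| $(-p,y)$ | $\frac{10}{\delta^2}\left(\frac{11}{12}-\delta-i\frac{4-\delta}6,\ \frac{1+i(4-\delta)}{12}\right)$ | $\ge\frac{10}{\delta^2}\left(\frac{13}{12}-\frac1{16}-\frac{\sqrt{17}}6\right)>\frac{10}{3\delta^2}$ |
| $(y,y)$ | $\frac1{\delta^2}\left((1-\delta)^2+\frac14,\ \frac{(4-\delta)^2+1}{36}\right)$ | $\le\frac{113}{36\,\delta^2}$ |

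Since $\frac56>\frac{73}{90}$ and $\frac{10}3>\frac{113}{36}$, both inequalities in (2.1) hold. Lemma 2.1, with $\beta_0=\alpha_0$, gives a problem for which $x_t$ solves (1.1).

The polynomial $s^2+\alpha_1s+\delta$ has negative real roots. Hence the periodic function $x_t$ is the convolution of $y_t$ with two exponential probability densities, and so $x_t\in\Omega$. ∎

**Remark 3.2.** The choice $\alpha_0=1/\mu$, $\delta=\mu$, $\alpha_1=2\sqrt\mu$ extends the accelerated equation $x''+2\sqrt\mu\,x'+\nabla f(x)=0$ to constrained problems. It has periodic orbits as soon as $\kappa\ge401$. Shrinking the example makes $\|\nabla f\|\le1$ on $\Omega$, so the normalization used in [11] does not remove them.

## 4. Convergence analysis in discrete time

We study stationary methods under the following hypothesis.

**Assumption 4.1.** There is $R>1$ for which the hypothesis of Lemma 2.6(2) holds. Moreover, no problem and history produce a nonconstant periodic sequence $(x_n)$.

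If $\rho<1$, this assumption holds for every $R\in(1,1/\rho)$.

Throughout, $q\triangleq\beta_0\mu$. When $K>5$ we also put
$$m\triangleq\max\{q-1,0\},\qquad\ell\triangleq\beta_0L-1-m,\qquad\varepsilon\triangleq\frac m\ell,\qquad F\triangleq\frac{1+(m+\ell)H}{1+mH}.$$
Then $\ell>0$ and $0\le\varepsilon\le1/(\kappa-1)\le2/\kappa$. By Lemma 2.6, $F$ is analytic for $|\zeta|<R$ and omits $(-\infty,0]$. It is positive on $[0,1]$, with $F(0)=1$ and $F(1)=K$.

These properties alone allow $F(r)$ to grow like $(1-r)^{-2}$. We show that the absence of cycles lowers the exponent from $2$ to $1$.

### 4.1. Theoretical analysis

**Lemma 4.2.** *Under Assumption 4.1 with $K>5$, there are multipliers $M_1,M_2$ such that*
$$\ell\,|M_2H-M_1|^2\le4\operatorname{Re}M_2\cdot\operatorname{Re}\big[M_1(1+m\bar H)\big]\quad\text{on }\mathbb T.\tag{4.1}$$

*Proof.* Let $I$ be the one-point compactification of $\mathbb Z\setminus\{0\}$. For absolutely summable $a,b:\mathbb Z\to\mathbb R^d$, define $[a,b]\in C(I)$ by
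$$[a,b](\tau)=\sum_n\langle a_n,b_n-b_{n-\tau}\rangle,\qquad[a,b](\infty)=\sum_n\langle a_n,b_n\rangle .$$
To finitely supported $y,p:\mathbb Z\to\mathbb R^d$ associate the convolution $x=h*y$ and the pair
$$\big([-p-mx-y,\;y],\ \ [p,\;x-p/\ell]\big)\in C(I)^2 .$$
Let $\mathcal C$ be the set of all these pairs, over all $d$. Direct sums of sequences add the pairs, so $\mathcal C$ is a convex cone.

**Step 1:** No element of $\mathcal C$ has both components strictly positive.

Suppose that one does. Since $I$ is compact, both components are bounded below by a positive constant. For a period $N\ge2$ and an absolutely summable sequence $a$, put
$$\tilde a_t=\Big(\sum_{k\in\mathbb Z}a_{t+j+kN}\Big)_{j=0}^{N-1}\in\mathbb R^{dN}.$$
The correlation $c(\tau)=\sum_n\langle a_n,b_{n-\tau}\rangle$ is absolutely summable, and $\langle\tilde a_t,\tilde b_{t-\tau}\rangle=\sum_kc(\tau+kN)$. Therefore, for $0<|\tau|\le N/2$,
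$$\big|\langle\tilde a_t,\tilde b_t-\tilde b_{t-\tau}\rangle-[a,b](\tau)\big|\le2\sum_{|j|\ge N/2}|c(j)| .$$

For large $N$, the $N$-periodic family $(\tilde x_t,\tilde y_t,\tilde p_t)$ thus satisfies (2.1), strictly whenever $s\not\equiv t\pmod N$. Lemma 2.1 gives a problem with $T\tilde x_t=\tilde y_t$. Also $\tilde x=h*\tilde y$, so $\tilde x$ is a periodic trajectory of (1.3). Strictness shows that $\tilde y$, and hence $\tilde x$, is nonconstant. This contradicts Assumption 4.1.

**Step 2:** Separation yields (4.1).

By the Hahn–Banach theorem, there are two nonnegative finite measures on $I$, not both zero, whose pairing with every element of $\mathcal C$ is nonpositive. Use their masses as the coefficients in (2.2) to define $M_1$ and $M_2$. For $d=1$ and $\hat y(\zeta)=\sum y_n\zeta^n$, Parseval's identity gives
$$\int_{\mathbb T}\operatorname{Re}\Big\{(M_2H-M_1)\,\overline{\hat p}\,\hat y-M_1(1+m\bar H)|\hat y|^2-\ell^{-1}M_2|\hat p|^2\Big\}\le0 .$$
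By density, this holds for all $\hat y,\hat p\in L^2(\mathbb T)$ with the symmetry $\phi(\bar\zeta)=\overline{\phi(\zeta)}$. The functions $H,M_1,M_2$ are continuous and have the same symmetry.

Concentrating $(\hat y,\hat p)$ on a short arc and its mirror image shows that the integrand is a negative semidefinite Hermitian form at each $\zeta$. Its determinant condition is (4.1).

If $M_2=0$, then (4.1) forces $M_1=0$. If $M_1=0$, then $M_2H=0$, which forces $M_2=0$ because $H$ is nonzero near $1$. So both functions are multipliers. ∎

Define two further multipliers and their ratio by
$$N_1\triangleq M_2+mM_1,\qquad N_2\triangleq M_2+(m+\ell)M_1,\qquad Z\triangleq N_2/N_1 .$$
Outside a finite set, $N_1$ and $N_2$ have positive real parts. There $Z\notin(-\infty,0]$ and $\log Z=\log N_2-\log N_1$.

**Lemma 4.3.** *Outside a finite subset of $\mathbb T$,*
$$|\log F-\log Z|\le7\big(\operatorname{Re}F^{-1/4}+\kappa^{-1/4}\big).\tag{4.2}$$

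*Proof.* Fix a point where $\operatorname{Re}M_1>0$ and $\operatorname{Re}M_2>0$. We have
$$N_1F-N_2=\frac{\ell(M_2H-M_1)}{1+mH},\qquad\frac1{1+mH}=1+\varepsilon-\varepsilon F .$$
Thus (4.1) says that $F$ lies in the convex set
$$D=\Big\{u\in\mathbb C:\ |N_1u-N_2|^2\le4\ell\operatorname{Re}M_2\cdot\operatorname{Re}\big[M_1(1+\varepsilon-\varepsilon u)\big]\Big\}.$$
Also $Z\in D$, since $M_1(1+\varepsilon-\varepsilon Z)=(1/M_1+m/M_2)^{-1}$ has positive real part.

The set $D$ contains no negative number. Indeed, for $t>0$,
$$|tN_1+N_2|^2>\big(\operatorname{Re}M_2+(\ell+m+mt)\operatorname{Re}M_1\big)^2\ge4\ell(1+\varepsilon+\varepsilon t)\operatorname{Re}M_1\operatorname{Re}M_2 .$$
So the segment from $F$ to $Z$ avoids $(-\infty,0)$. Writing $\log F-\log Z=a+ib$, we obtain $|b|\le\pi$. Consequently,
$$\frac{|F-Z|^2}{|FZ|}=2\cosh a-2\cos b\ge\frac{a^4}{12}+\frac{4b^4}{\pi^4}\ge\frac{(a^2+b^2)^2}{37}.\tag{4.3}$$
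The last step uses the Cauchy–Schwarz inequality and $12+\pi^4/4<37$.

On the other hand, $\operatorname{Re}M_2\le\min\{|N_1|,|N_2|\}$ and $\ell|M_1|=|N_1||Z-1|$. Since $F\in D$,
$$|F-Z|^2\le4\min\{1,|Z|\}\,|Z-1|\,(2+\varepsilon|F|)\le8|Z|(2+\varepsilon|F|).$$
Together with (4.3) and $\varepsilon\le2/\kappa$, this gives
$$|\log F-\log Z|^4\le592\big(|F|^{-1}+\kappa^{-1}\big).$$
Finally, $|\arg F|<\pi$ implies $|F|^{-1/4}\le\sqrt2\operatorname{Re}F^{-1/4}$, and $4\cdot592<7^4$. ∎

**Proposition 4.4.** *Let Assumption 4.1 hold with $K>5$, and put $C_0=15^4$. If $0\le r<1$ and $F\le\kappa$ on $[0,r]$, then*
$$F(r)\le\frac{C_0}{1-r}.$$

*Proof.* For $s\in[0,r]$,
$$\frac{F'(s)}{F(s)}=\int_{\mathbb T}k_s\log N_2-\int_{\mathbb T}k_s\log N_1+\int_{\mathbb T}k_s(\log F-\log Z).$$
By Lemma 2.4, the first two terms together are at most $1/(1-s)$.

The right-hand side of (4.2) is harmonic near the closed unit disc, and $(1-s^2)|k_s|$ is the Poisson kernel. Hence the last term has modulus at most
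$$\frac{7\big(F(s)^{-1/4}+\kappa^{-1/4}\big)}{1-s^2}\le\frac{14\,F(s)^{-1/4}}{1-s}.$$
It follows that $\phi(s)=((1-s)F(s))^{1/4}$ satisfies $\phi'(s)\le\frac72(1-s)^{-3/4}$. Since $\phi(0)=1$, integration gives $\phi(r)\le15$. ∎

**Theorem 4.5.** *Under Assumption 4.1,*
$$1-\frac1R\le\frac{10\,C_0}{\sqrt{K\kappa}} .$$
*If the method is also feasible, then $1-1/R\le15\,C_0/\kappa$.*

*Proof.* Put
$$F_\mu=\frac{1+(\beta_0L-1)H}{1+(q-1)H}.$$
Then $F_\mu(0)=1$ and $F_\mu(1)=\kappa$.

**Step 1:** If $K>5$, there is $r\in(0,1)$ such that
$$1-r\le\frac{5C_0}K,\qquad F_\mu(r)\le\frac K4,\qquad\text{and }H(r)\le\frac15\text{ if }q\le1.\tag{4.4}$$

Let $r$ be the first point where $F(r)=K/5$. Proposition 4.4 gives the first inequality. If $q>1$, then $F_\mu=F$. If $q\le1$, then $F=1+(K-1)H$, so $0<H(r)\le1/5$ and $F_\mu(r)\le\frac54F(r)$.

**Step 2:** The general bound holds.

By Lemma 2.6, $\operatorname{Re}\sqrt{F_\mu}$ is positive and harmonic for $|\zeta|<R$. The conformally invariant form of Harnack's inequality gives, for $0\le r<1$,
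$$\sqrt{\frac\kappa{F_\mu(r)}}\le\frac{(R+1)(R-r)}{(R-1)(R+r)}\le1+\frac{2(1-r)}{R-1}.\tag{4.5}$$
If $K\le5$, take $r=0$. This yields $1-1/R\le2/(\sqrt\kappa+1)$, which suffices.

If $K>5$, take $r$ from Step 1. The left-hand side of (4.5) is then at least $2\sqrt{\kappa/K}\ge1+\sqrt{\kappa/K}$. Hence
$$R-1\le2(1-r)\sqrt{K/\kappa}\le\frac{10\,C_0}{\sqrt{K\kappa}} .$$

**Step 3:** The bound for feasible methods holds.

If $q\ge1/2$, then $K\ge\kappa/2$ and Step 2 suffices. Let $q<1/2$, so that $K=q\kappa$. There is $r\in[0,1)$ with $H(r)\le1/5$ and $1-r\le5C_0/K$: use (4.4), or take $r=0$ if $K\le5$.

By Lemma 2.6, $H$ is convex on $[0,R)$ and $1-(1-q)H>0$ there. For $1<s<R$ we get
$$\frac{4/5}{1-r}\le\frac{H(1)-H(r)}{1-r}\le\frac{H(s)-1}{s-1}\le\frac{2q}{s-1}.$$
Letting $s\uparrow R$ gives $R-1\le\frac52q(1-r)\le\frac{25}2C_0/\kappa$. ∎

Parts (1) and (2) of Theorem 1.1 are trivial when $\rho\ge1$. Otherwise they follow by letting $R\uparrow1/\rho$, with $C=15^5$. This constant has not been optimized.

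### 4.2. Choices of parameters

We now prove part (3). Let $1/L\le\beta_0\le1/\mu$, so that $K=\beta_0L\ge1$ and $q=K/\kappa\le1$.

Replace $f$ by $\beta_0f$, which is $q$-strongly convex with $K$-Lipschitz gradient. Translate so that $x_\star=0$ and $f(0)=0$. We omit the index $n$ and mark the next iterate by $+$.

Put $G=x-y$ and $l(w)=f(x)+\langle\nabla f(x),w-x\rangle$. The projection inequality and strong convexity give
$$l(y)\le l(w)+\langle G,x-w\rangle-\|G\|^2\quad(w\in\Omega),\qquad l(0)\le-\frac q2\|x\|^2.\tag{4.6}$$

The feasible bound is attained by ordinary relaxation.

**Proposition 4.6.** *Scheme (1.2) with $\beta_1=1$, $\eta=0$ and $\xi=1/(K+1)$ is feasible and has $1-\rho\ge1/(4\kappa)$.*

*Proof.* Here $x^+=(1-\xi)x+\xi y\in\Omega$, and
$$f(x^+)\le(1-\xi)f(x)+\xi l(y)+\frac K2\xi^2\|G\|^2 .$$
Use (4.6) with $w=0$ and add $\frac12\|x-\xi G\|^2$. Since $f\ge0$ on $\Omega$, the quantity $V=f(x)+\frac12\|x\|^2$ satisfies $V^+\le(1-\xi q)V$. Thus $1-\rho\ge\xi q/2\ge1/(4\kappa)$. ∎

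For the general bound, set
$$\gamma=\frac1{K+2},\quad\theta=\sqrt q,\quad t=\gamma\theta,\quad\nu=\frac{1-t\theta}{1-t},\quad\sigma=\frac{1-t}{\nu(1-\gamma)},\quad c=\frac{1-\sigma(1-2\gamma)}2 .$$
Since $\nu\ge1$ and $t\le\gamma<1/2$, we have
$$0<1-2c\le(1-t)\frac{1-2\gamma}{1-\gamma}\le1-2t .$$
In particular, $t\le c\le1-t$.

**Proposition 4.7.** *The scheme of Proposition 2.5 with this $\gamma$, with $\gamma'=2c$, and with $\eta$ defined by $2c(1+\eta)=1+\sigma$, has $1-\rho\ge1/(6\sqrt{K\kappa})$.*

*Proof.* Put $s_n=u_n-z_{n-1}$. From (2.3),
$$x=u+\sigma s,\qquad u^+=u+\gamma(\sigma s-G),\qquad s^+=(1-\gamma)\sigma s-\gamma G .$$
Consequently,
$$u^+-s^+=(1-c)(u-s)+c(u+s),\qquad u^++s^+=x-2\gamma G.\tag{4.7}$$

Let $\Theta=\frac12[f(u-s)+f(u+s)]$. The function $f-l$ is convex, nonnegative and at most $\frac K2\|\cdot-x\|^2$. So (4.7) and $t\le c\le1-t$ give
$$\Theta^+-l(u^+)\le(1-t)(\Theta-l(u))+K\gamma^2\|G\|^2 .$$
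Now $l(u^+)=(1-\gamma)l(u)+\gamma l(y)$. Apply (4.6) with $w=(1-\theta)u\in\Omega$, and write $\bar v=x-w=\theta u+\sigma s$. Since $\gamma-K\gamma^2=2\gamma^2$, we obtain
$$\Theta^+\le(1-t)\Theta-\frac{tq}2\|x\|^2+\gamma\langle G,\bar v\rangle-2\gamma^2\|G\|^2.\tag{4.8}$$

Put $v=\theta u+\nu\sigma s$ and $B=\theta+\frac{1-\gamma\theta}{1-\gamma}$. The number $B$ is affine in $\theta\in[0,1]$, and its endpoint values show that $1\le B\le2$. The definitions of $\nu$ and $\sigma$ give
$$\bar v=(1-t)v+t\theta x,\qquad v^+=\bar v-\gamma BG .$$
By convexity of the squared norm,
$$\frac{\|v^+\|^2}{2B}\le(1-t)\frac{\|v\|^2}{2B}+\frac{tq}2\|x\|^2-\gamma\langle G,\bar v\rangle+\gamma^2\|G\|^2.\tag{4.9}$$

Adding (4.8) and (4.9), we see that $V=\Theta+\|v\|^2/(2B)$ satisfies $V^+\le(1-t)V$. Since $u\in\Omega$, strong convexity gives $V\ge\frac q2(\|u\|^2+\|s\|^2)$. Hence $\rho\le\sqrt{1-t}\le1-t/2$, where
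$$t=\frac{\sqrt{K/\kappa}}{K+2}\ge\frac1{3\sqrt{K\kappa}} .\qquad∎$$

This completes the proof of Theorem 1.1.

## 5. An example

The loss of acceleration requires both the gradient and the projection to be nonlinear. In Proposition 2.5 take
$$\beta_0=\frac1\mu,\qquad\gamma=\gamma'=\kappa^{-1/2},\qquad\eta=\frac{1-\gamma}{1+\gamma}.$$
This method is feasible, and (1.2) becomes
$$x_n=z_n+\eta(z_n-z_{n-1}),\qquad z_{n+1}=x_n-\kappa^{-1}(x_n-Tx_n).\tag{5.1}$$

**Proposition 5.1.** *If $\Omega$ is affine or $f$ is quadratic, then (5.1) satisfies*
$$\|x_n-x_\star\|=O\big((1-\kappa^{-1/2})^{n/2}\big).$$
*Nevertheless, for every sufficiently large $\kappa$ it has a nonconstant periodic trajectory on some problem.*

*Proof.* We use the standard estimate for Nesterov's method [7, Chapter 4]. On an unconstrained problem with condition number $\kappa$, the method with momentum $\eta$ and step equal to the inverse Lipschitz constant converges at the stated rate from any two starting points.

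If $\Omega$ is affine, then (5.1) is this method applied to $f|_\Omega$.

If $f$ is quadratic, write $\mu^{-1}\nabla f(x)=x+Q^2x-b$, where $Q$ is symmetric and $0\preceq Q^2\preceq(\kappa-1)I$. Then $Tx=P_\Omega(b-Q^2x)$. The function $\Phi=\frac12\|\cdot\|^2-\frac12\operatorname{dist}(\cdot,\Omega)^2$ is convex with gradient $P_\Omega$ (see [6]). Therefore
$$g(v)=\tfrac12\|v\|^2+\Phi(b-Qv)$$
is $1$-strongly convex with $\kappa$-Lipschitz gradient, and $\nabla g(Qx)=Q(x-Tx)$.

Multiplying (5.1) by $Q$ thus gives Nesterov's method for $g$, whose minimizer is $Qx_\star$. The rate passes from $Qx_n$ to $y_n=P_\Omega(b-Q^2x_n)$, and then through (2.3) to $x_n$.

For $\kappa>1$, the first half of Assumption 4.1 therefore holds with $1-1/R\ge1/(2\sqrt\kappa)$. When $\kappa$ is large this exceeds $15C_0/\kappa$. By Theorem 4.5, the second half must then fail. ∎

## 6. Conclusion

Overdamping keeps inertial projection methods feasible, and a long step restores acceleration when the objective is quadratic or the feasible set is affine. On general problems the long step creates cycles, and no time-invariant averaging avoids them while remaining accelerated. For steps between $1/L$ and $1/\mu$, the optimal complexity has order $\kappa$ with feasibility and $\sqrt{\beta_0L\kappa}$ without it. Two steps of memory suffice in both cases. The best constants, and the optimal order for feasible schemes (1.2) with time-varying coefficients, are not determined here.
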